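# Sharp bounds for variational free energy of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The variational free energy is a standard score for Bayesian networks with hidden nodes. For bipartite networks with Dirichlet priors, Watanabe, Shiga and Watanabe bounded it above by $\nu\log n+C$ and left the lower bound open. We show that their coefficient can be too large by an arbitrarily large factor, and we replace it by the value of an explicit piecewise linear program. If the hyperparameter of the observation nodes is at least $1/2$, the new coefficient is exact for networks of every size and almost every true parameter. For smaller hyperparameters and sufficiently many observation nodes, we prove bounds whose gap does not depend on the number of those nodes. In that regime we obtain the exact coefficient on explicit ranges of the hyperparameters, and on the whole range for latent class models whose observation nodes have equal size.

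**Keywords** Bayesian networks · Variational free energy · Singular models · Phase transitions

## 1 Introduction

Bayesian networks with hidden nodes explain the dependence among discrete observations by a few unobserved causes. The number of causes and of their states is seldom known, so the fitted network is often larger than necessary. It is then non-identifiable, and the asymptotic theory of regular models does not apply.

For exact Bayesian learning, S. Watanabe (2001) showed that the free energy of such a model is governed by its singularities. Yamazaki and Watanabe (2003) and Rusakov and Geiger (2005) applied this theory to Bayesian networks. In applications, the posterior is commonly replaced by a variational approximation, and networks are scored by the variational free energy (Attias 1999; Beal and Ghahramani 2006).

Watanabe and Watanabe (2006) bounded this quantity for Gaussian mixtures. Watanabe, Shiga and Watanabe (2009), cited below as WSW, proved an upper bound $\nu\log n+C$ for bipartite networks and named the lower bound as a problem for future work. Kaji et al. (2010) found that deterministic components of a Bernoulli mixture have a cost that depends on the hyperparameter of the observation nodes. K. Watanabe (2012) related the variational free energy of general latent variable models to Bayesian asymptotics. Nakajima et al. (2019) survey this line of work, and Bhattacharya et al. (2020) treat models in normal crossing form.

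The closest sharp results concern mixtures. Wang and Yang (2024) proved matching upper and lower bounds, and Pham et al. (2026) derived limit laws for the estimator. Both papers assume a compact space of natural parameters and an identifiable mixing measure. These assumptions fail for our networks even with one hidden node, since a product distribution can be split along any coordinate. With several hidden nodes, the mixing weights must also factorize.

In this paper, we prove lower bounds for bipartite networks, together with upper bounds that improve on WSW. Three effects lower the free energy below their bound:

- The learner may encode the true hidden states in other nodes.
- Redundant states may keep a fractional power of the sample.
- Under a sparse prior, redundant states may become partly or wholly deterministic, although the true network is not.

The third effect is controlled by a sharp bound on the number of zeros in a decomposition of a product distribution.

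Sections 2–4 describe the model and the two learning methods. Section 5 states the results, Sect. 6 proves them, and Sect. 7 gives examples. Section 8 discusses consequences and what remains open, and Sect. 9 concludes.

## 2 Bayesian networks

The network has observation nodes $x_j\in\{1,\dots,Y_j\}$ for $1\le j\le N$, where $Y_j\ge2$, and hidden nodes $z_k\in\{1,\dots,T_k\}$ for $1\le k\le K$. Every hidden node is a parent of every observation node. We call a joint hidden state $z=(z_1,\dots,z_K)$ a *cell*.

The parameter $\omega=(a,b)$ consists of $a_{(k,i)}=P(z_k=i)$ and $b_{(j,l|z)}=P(x_j=l\mid z)$, and ranges over a product of closed simplices. Put
$$a_z=\prod_k a_{(k,z_k)},\qquad c_z(x)=\prod_j b_{(j,x_j|z)},\qquad P_\omega(x,z)=a_zc_z(x),\qquad p_\omega=\sum_z a_zc_z .$$
We write
$$M=\sum_j(Y_j-1),\qquad Y=\max_jY_j,\qquad L=\prod_kT_k .$$
A network whose hidden nodes have sizes $s=(s_1,\dots,s_K)$ has $d(s)=M\prod_ks_k+\sum_k(s_k-1)$ parameters.

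## 3 Bayesian learning

Let $X^n=(X_1,\dots,X_n)$ be drawn independently from $p_0$, and let $\varphi$ be the prior. The Bayesian free energy and the empirical entropy are
$$F(X^n)=-\log\int\prod_ip_\omega(X_i)\,\varphi(\omega)\,d\omega,\qquad S(X^n)=-\sum_i\log p_0(X_i).$$

Let $\hat p$ be the empirical distribution, and put
$$\hat S=-\sum_i\log\hat p(X_i),\qquad \chi_n^2=n\sum_{x:\,p_0(x)>0}\frac{(\hat p(x)-p_0(x))^2}{p_0(x)} .$$
With KL for the Kullback information and $\|\cdot\|$ for the $\ell^1$ norm, we have the standard inequalities
$$0\le S(X^n)-\hat S=n\,\mathrm{KL}(\hat p\|p_0)\le\chi_n^2,\qquad n\|\hat p-p_0\|^2\le\chi_n^2,\qquad \mathbb E\chi_n^2<\prod_jY_j. \tag{1}$$
A remainder bounded by $C(1+\chi_n^2)$ is therefore bounded in mean and in probability. Throughout, constants may depend on the network, the prior and $p_0$. They do not depend on $n$, the data or $\omega$.

## 4 Variational Bayesian learning for Bayesian networks

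### 4.1 Variational free energy

Let $Z^n$ be the hidden states of the sample. The variational free energy is
$$\overline F(X^n)=\min_{Q,r}\Big\langle\log\frac{Q(Z^n)\,r(\omega)}{\varphi(\omega)\prod_iP_\omega(X_i,Z_i)}\Big\rangle_{Q\,r},$$
where $Q$ and $r$ range over all distributions of $Z^n$ and of $\omega$, and brackets denote expectation. The difference $\overline F-F$ is the Kullback information from the best product $Qr$ to the posterior.

### 4.2 Reduction to expected counts

Let $\varphi$ be the product of symmetric Dirichlet distributions, with hyperparameter $\phi_0>0$ for each $a_{(k,\cdot)}$ and $\xi_0>0$ for each $b_{(j,\cdot|z)}$. Define
$$\mu_Q(x,z)=\frac1n\sum_{i:\,X_i=x}Q(Z_i=z),\qquad J(Q,\omega)=\Big\langle\log\frac{Q(Z^n)}{\prod_iP_\omega(X_i,Z_i)}\Big\rangle_Q .$$
For fixed $Q$, the minimum over $r$ is $-\log\int e^{-J(Q,\omega)}\varphi(\omega)\,d\omega$. The integral factors into Dirichlet integrals. For fixed $\gamma>0$, Stirling's formula gives, uniformly in $v\ge0$,
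$$\log\Gamma(v+\gamma)=v\log v-v+(\gamma-\tfrac12)\log(1+v)+O(1).$$
The terms $v\log v-v$ add up to the maximized complete-data log-likelihood. The minimum over $r$ is therefore $\min_\omega J(Q,\omega)+\Pi(\mu_Q)+O(1)$, uniformly in $Q$, where $\ell(v)=\log(1+nv)$ and
$$\begin{aligned}\Pi(\mu)={}&\sum_k\Big\{(T_k\phi_0-\tfrac12)\ell(1)-(\phi_0-\tfrac12)\sum_i\ell(\mu(z_k=i))\Big\}\\&+\sum_{z,j}\Big\{(Y_j\xi_0-\tfrac12)\ell(\mu(z))-(\xi_0-\tfrac12)\sum_l\ell(\mu(z,x_j=l))\Big\}.\end{aligned}$$
Hence
$$\overline F(X^n)=\min_{Q,\omega}\{J(Q,\omega)+\Pi(\mu_Q)\}+O(1). \tag{2}$$
This is a two-sided form of the expansion used by WSW. We write $\Pi(\omega)$ for $\Pi(P_\omega)$. Note that $|\Pi|\le C\log n$ for $n\ge2$.

## 5 Main results

We keep the two conditions of WSW.

**(A1)** The true distribution $p_0$ is given by a network with hidden sizes $s^*=(S_1,\dots,S_K)$ and parameter $(a^*,b^*)$. Here $S_k\le T_k$ for all $k$, and $S_k=1$ for $k>H$.

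**(A2)** The prior is the Dirichlet prior of Sect. 4.2.

Thus $p_0=\sum_{\alpha=1}^mw_\alpha c^*_\alpha$ is a mixture of $m=\prod_kS_k$ product distributions. Put
$$\beta=\phi_0-\tfrac12,\qquad\theta=(\tfrac12-\xi_0)_+,$$
$$\zeta(v)=v+(Y-1)\frac{v(v+1)}2,\qquad D=1+(Y-1)\frac{L-m+1}2 .$$
Then $\zeta(v)\le Dv$ for $0\le v\le L-m$, with equality at $v=L-m$.

Let $\mathcal R$ be the set of size vectors $s$, with $1\le s_k\le T_k$, for which some network of sizes $s$ realizes $p_0$. Let $\mathcal R^+\subset\mathcal R$ consist of those $s$ for which this can be done with all $b_{(j,l|z)}>0$. We use two further conditions, the second only when $\xi_0<1/2$.

**(A3)** $\mathcal R^+=\mathcal R$.

**(A4)** Let $\kappa=\lceil\log_2m\rceil$. Then $N\ge2\kappa L$ and $M\ge D$. All entries of $(a^*,b^*)$ are positive, and the marginals of $c_1^*,\dots,c_m^*$ on any $\kappa$ observation nodes are linearly independent.

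**Lemma 1** *For networks of any size, (A3) holds for Lebesgue almost every $(a^*,b^*)$. If $N\ge2\kappa L$ and $M\ge D$, so does (A4).*

For $0\le E\le M$, define
$$g_E(\tau)=\begin{cases}(M/2-\theta E)(1-\tau)&(0\le\tau<1/2),\\ (M/2-\theta M)(1-\tau)_+&(\tau\ge1/2).\end{cases}$$
This function is nonincreasing and lower semicontinuous. For $t\in[0,1]^K$ and $A\subset\{1,\dots,K\}$, write $t_A=\sum_{k\in A}t_k$, and set
$$\Lambda_E(s,t)=\sum_k\Big\{\frac{T_k-1}2+\beta(T_k-s_k)t_k\Big\}+\sum_Ag_E(t_A)\prod_{k\in A}(T_k-s_k)\prod_{k\notin A}s_k+\theta Em. \tag{3}$$
Our coefficients are
$$\nu^*=\min_{s\in\mathcal R}\ \min_{t\in[0,1]^K}\Lambda_0(s,t),\qquad \nu_*=\min_{s\in\mathcal R}\ \min_{t\in[0,1]^K}\Lambda_D(s,t).$$
The variable $t_k$ describes a solution in which each redundant state of node $k$ receives about $n^{1-t_k}$ samples. If $\xi_0\ge1/2$, then $g_0(\tau)=\frac M2(1-\tau)_+$, and the minimization over $t$ is a linear program.

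**Theorem 1 (Main result)** *Assume (A1), (A2) and, unless $\xi_0=1/2$, (A3). There is a constant $C$ such that the following hold for every $n$, with probability 1.*

*(i) For all $\phi_0,\xi_0>0$,*
$$\overline F(X^n)-S(X^n)\le\nu^*\log n+C(1+\chi_n^2).$$
*If $\xi_0\ge1/2$ and (A3) holds, the term $\chi_n^2$ can be omitted.*

*(ii) If $\xi_0\ge1/2$, then*
$$\big|\overline F(X^n)-S(X^n)-\nu^*\log n\big|\le C(1+\chi_n^2).$$

*(iii) If $\xi_0<1/2$ and (A4) holds, then*
$$\overline F(X^n)-S(X^n)\ge\nu_*\log n-C(1+\chi_n^2).$$
*Moreover, $0\le\nu^*-\nu_*\le\theta\zeta(L-m)$, and $\nu_*=\nu^*$ whenever $M\xi_0\ge|\beta|\sum_kT_k$.*

For the Jeffreys value $\xi_0=1/2$, part (ii) covers every true distribution in the model.

In our notation, the coefficient in Theorem 2 of WSW is
$$\nu=\min_{S_k\le s_k\le T_k}\Lambda_0(s,\mathbf 1),\qquad\text{where}\quad\Lambda_0(s,\mathbf 1)=\frac{d(s)}2+\phi_0\sum_k(T_k-s_k). \tag{4}$$
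Since $\mathcal R$ contains $s^*$ and is closed upwards, $\nu^*\le\nu$. The first corollary gives cases where it suffices to enlarge the range of $s$ in (4).

**Corollary 1** *Let $\xi_0\ge1/2$. If $K\le2$ or $\phi_0\le(M+1)/2$, then $\nu^*=\min_{s\in\mathcal R}\Lambda_0(s,\mathbf 1)$.*

With three or more hidden nodes, fractional exponents are needed.

**Corollary 2 (Binary hidden nodes)** *Let all $T_k=2$ and $S_1=\dots=S_H=2$, and put $G=K-H\ge1$. Suppose that $b^*>0$ and that $p_0$ cannot be realized with fewer than $H$ binary hidden nodes. In each of the following cases, $\overline F(X^n)-S(X^n)=\nu^*\log n+O_p(1)$.*

*(a) Let $\xi_0\ge1/2$. Put $\beta_0=-1/2$ and $\beta_q=2^{H-1}M\sum_{i=0}^{q-1}\binom{G-1}i$ for $1\le q\le G$. If $\beta_{q-1}\le\beta\le\beta_q$, then*
$$\nu^*=\frac K2+\frac{G\beta}q+2^{H-1}M\sum_{i=0}^{q-1}\binom Gi\Big(1-\frac iq\Big).$$
*If $\beta\ge\beta_G$, then $\nu^*=K/2+2^{K-1}M$.*

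*(b) Let $\xi_0<1/2$, assume (A4), and let $\beta\le2^H\{M(1-\xi_0)-2\theta D\}$. Then*
$$\nu^*=\frac K2+2^{H-1}M+G\min\Big\{\beta,\ \frac{\beta+2^HM\xi_0}2\Big\}.$$

With one hidden node, the lower bound in (iii) is attained for every $\phi_0$. Together with Corollary 1, this gives the whole phase diagram.

**Corollary 3 (Latent class models)** *Let $K=1$, all $Y_j=Y$, $N\ge T_1-S_1$ and $\xi_0<1/2$, and assume (A4). Then $\overline F(X^n)-S(X^n)=\nu_*\log n+O_p(1)$, and*
$$\nu_*=\frac{d(S_1)}2+(T_1-S_1)\min\Big\{\phi_0,\ \ \frac{\phi_0+M\xi_0}2+\frac14,\ \ \frac{M+1}2-\theta D\Big\}.$$

## 6 Proof of Theorem 1

We may assume $n\ge2$, after enlarging $C$.

### 6.1 A deterministic problem

**Lemma 2** *For every $\omega$,*
$$\overline F(X^n)-S(X^n)\le2n\,\mathrm{KL}(\hat p\|p_\omega)+\Pi(\omega)+C. \tag{5}$$
*Conversely,*
$$\overline F(X^n)-S(X^n)\ge\min_\omega\Big\{\frac n8\|p_\omega-p_0\|^2+\Pi(\omega)\Big\}-C(1+\chi_n^2). \tag{6}$$

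*Proof* Put $\Delta=n\,\mathrm{KL}(\mu_Q\|P_\omega)$. Subadditivity and concavity of entropy give $J(Q,\omega)\ge\hat S+\Delta$. Marginalization gives $\Delta\ge n\,\mathrm{KL}(\hat p\|p_\omega)$. Both are equalities when $Q=\prod_iP_\omega(Z_i\mid X_i)$.

The Kullback information dominates the squared Hellinger distance. Hence every event $\mathcal E$ satisfies
$$\Big|\sqrt{n\mu_Q(\mathcal E)}-\sqrt{nP_\omega(\mathcal E)}\Big|\le\sqrt\Delta .$$
The function $v\mapsto\log(1+v^2)$ is 1-Lipschitz, so
$$|\Pi(\mu_Q)-\Pi(\omega)|\le C\sqrt\Delta\le\Delta/2+C'.$$
Inserting the above choice of $Q$ in (2) proves (5). For an arbitrary pair $(Q,\omega)$, we obtain
$$J(Q,\omega)+\Pi(\mu_Q)\ge\hat S+\frac n2\mathrm{KL}(\hat p\|p_\omega)+\Pi(\omega)-C'.$$
By Pinsker's inequality, $\frac n2\mathrm{KL}(\hat p\|p_\omega)\ge\frac n8\|p_\omega-p_0\|^2-\frac n4\|\hat p-p_0\|^2$. Now (1) and (2) give (6). □

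Given $\omega$, define the exponents
$$t_{k,i}=\min\Big\{1,-\frac{\log a_{(k,i)}}{\log n}\Big\},\qquad t_z=\sum_kt_{k,z_k}.$$
Then $\ell(a_{(k,i)})=(1-t_{k,i})\log n+O(1)$ and $\ell(a_z)=(1-t_z)_+\log n+O(1)$. Rearranging $\Pi$ gives
$$\Pi(\omega)=\Big\{\sum_k\frac{T_k-1}2+\beta\sum_{k,i}t_{k,i}+\frac M2\sum_z(1-t_z)_+\Big\}\log n+(\xi_0-\tfrac12)W+O(1), \tag{7}$$
where
$$W=\sum_{z,j,l}\{\ell(a_z)-\ell(a_zb_{(j,l|z)})\}\ge0 .$$

For any array $\mathbf t=(t_{k,i})$ with entries in $[0,1]$, put
$$\Phi_E(\mathbf t)=\sum_k\frac{T_k-1}2+\beta\sum_{k,i}t_{k,i}+\sum_zg_E(t_z)+\theta Em.$$
Suppose that, for each $k$, some $s_k$ entries of row $k$ are zero. If the other entries of row $k$ have a common value $t_k$, then $\Phi_E(\mathbf t)=\Lambda_E(s,t)$. In general,
$$\Phi_E(\mathbf t)\ge\min_t\Lambda_E(s,t). \tag{8}$$
Indeed, with the other rows fixed, $\Phi_E$ is a constant plus $\sum_ih(t_{k,i})$ for a single function $h$. So the $T_k-s_k$ remaining entries of row $k$ can all be replaced by the best of them. Doing this row by row proves (8).

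### 6.2 The upper bound

Let $(s,t)$ attain $\nu^*$. Take a realization of $p_0$ with sizes $s$, with $b>0$ if (A3) holds. We may assume that every state has positive probability, because an unused state can be made a copy of a used one and share its mass.

Add to node $k$ a further $T_k-s_k$ copies of its first state. Give each copy probability $\varepsilon n^{-t_k}$, taken from the first state, where $\varepsilon>0$ is a small constant. The resulting parameter $\omega$ satisfies $p_\omega=p_0$.

If $\xi_0\ge1/2$, the term $(\xi_0-\frac12)W$ is bounded, so $\Pi(\omega)=\nu^*\log n+O(1)$. Then (5) and (1) give the bound in (i).

If $\xi_0<1/2$, also replace $c_z$ by a point mass in every cell whose weight has order $n^{-1/2}$ or smaller. Each such cell contributes $M\ell(a_z)$ to $W$, so again $\Pi(\omega)=\nu^*\log n+O(1)$. Now $\|p_\omega-p_0\|=O(n^{-1/2})$, and $p_\omega$ is bounded away from zero. Hence
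$$n\,\mathrm{KL}(\hat p\|p_\omega)\le Cn\|\hat p-p_\omega\|^2\le C'(1+\chi_n^2),$$
and (5) applies.

It remains to remove $\chi_n^2$ when $\xi_0\ge1/2$ and $b>0$. Fix a small constant $\varepsilon'>0$.

Suppose first that $\hat p(x_j=l)\ge\varepsilon'$ for all $j,l$. Take $Q=\prod_iP_\omega(Z_i\mid X_i)$, so that $J(Q,\omega)=S(X^n)$. Then $\mu_Q(x,z)$ is within constant factors of $\hat p(x)a_z$. Hence $\Pi(\mu_Q)=\Pi(\omega)+O(1)$, and (2) gives the claim.

Suppose instead that $\hat p(x_j=l)<\varepsilon'$ for some $j,l$. Halve $b_{(j,l|z)}$ in every cell and rescale the other entries of $b_{(j,\cdot|z)}$. A sample with $x_j=l$ loses $\log2$ in log-likelihood, and every other sample gains at least a fixed positive amount. For small $\varepsilon'$, (2) gives $\overline F-S\le-cn+C\log n$ with $c>0$, which is bounded above. This proves (i).

### 6.3 The lower bound for $\xi_0\ge1/2$

There is a $\delta>0$ with the following property:
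$$\|p_\omega-p_0\|\le\delta\quad\Longrightarrow\quad s\in\mathcal R,\ \text{ where } s_k=\#\{i:a_{(k,i)}\ge\delta\}. \tag{9}$$
Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, the sets of counted states are fixed and $\omega$ converges. The limit realizes $p_0$ using only those states, which is a contradiction. We call the states counted in (9) *large*.

If $\|p_\omega-p_0\|>\delta$, the expression minimized in (6) is at least $n\delta^2/8-C\log n\ge\nu^*\log n-C'$.

Otherwise, drop the nonnegative term $(\xi_0-\frac12)W$ from (7). Replacing the exponents of the large states by zero changes the rest by $O(1)$. Then (8) and (9) give $\Pi(\omega)\ge\nu^*\log n-C$. This proves (ii).

### 6.4 Counting zeros

When $\xi_0<1/2$, small conditional probabilities lower $\Pi$. We must bound how many there can be, even when the weights of the cells tend to zero at different rates.

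**Lemma 3** *Let $\epsilon\to0$ along a sequence of positive numbers. Let $f_1,\dots,f_u$ be nonnegative product functions of $x$, varying along the sequence, such that*
$$\sum_zf_z=1+O(\epsilon),\qquad\max_xf_z(x)/\epsilon\to\infty\quad(1\le z\le u).$$
*Call $(z,j,l)$ a hole if $f_z=O(\epsilon)$ on $\{x_j=l\}$. Then there are at most $\zeta(u-1)$ holes.*

*Proof* By repeating values of a node, we may assume that all $Y_j=Y$. Pass to a subsequence on which each $f_z(x)/\epsilon$ is bounded or tends to infinity. Neither operation destroys a hole.

*Step 1: reduction to two values.* Call node $j$ simple if every $f_z$ depends on $x_j$ only through whether $x_j=1$. We show how to make a node $j$ simple, keeping the hypotheses and the number $u$, without decreasing the number of holes.

Let $V_l$ be the set of $z$ for which $(z,j,l)$ is a hole. Let $z^*$ have the largest number $h$ of holes at nodes other than $j$. Choose $l_1$ with $z^*\notin V_{l_1}$, and choose $l_2$ with $|V_{l_2}|$ maximal. In each $f_z$, substitute $l_1$ for $x_j$ when $x_j=1$, and substitute $l_2$ otherwise.

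The sum is still $1+O(\epsilon)$, and holes at other nodes persist. At node $j$ there are now $|V_{l_1}|+(Y-1)|V_{l_2}|\ge\sum_l|V_l|$ holes. Exactly the $e=|V_{l_1}\cap V_{l_2}|$ functions indexed by the intersection have become $O(\epsilon)$, and $f_{z^*}$ is not among them. Delete them. The number of holes is now at least its original value minus $e(h+Y)$.

Next, add a new node $x'$ with $Y$ values and split $f_{z^*}$ into $f_{z^*}1[x'=1]$ and $f_{z^*}1[x'\ne1]$. This adds one function and at least $h+Y$ holes. Do this $e$ times, each time letting one of the halves serve as $f_{z^*}$.

New nodes are simple, and simple nodes remain simple. After treating each original node, we may therefore assume that all nodes are simple. Restrict the functions to the cube $\{1,2\}^{N'}$, where $N'$ is the new number of nodes. On this cube, let $f_z$ have $d_z$ holes, of which $e_z$ have $l=2$. The number to be bounded is
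$$\sum_zd_z+(Y-2)\sum_ze_z. \tag{10}$$

*Step 2: isolated points.* For a nonempty set $U\subset\{1,\dots,u\}$, put $k=u-|U|$ and $f_U=\sum_{z\in U}f_z$. Along a subsequence, $f_U/\max f_U$ converges for every $U$. Let $A_U\neq\emptyset$ be the support of the limit. For each $y\in A_U$, some $z\in U$ has $f_z(y)/\epsilon\to\infty$, and this $z$ has no hole of the form $(z,j,y_j)$.

We claim that a face of the cube which meets $A_U$ in exactly one point $y$ has dimension $p\le k$. Put $\Delta=f_U(y)\le1+o(1)$. On the face,
$$f:=\sum_{z\notin U}f_z=1-\Delta\,1[x=y]+o(\Delta).$$
If $p\ge1$, then $f\ne0$, so $k\ge1$. Now let $p\ge2$. Summing $f$ over all but two free coordinates gives a $2\times2$ table. Up to $o(\Delta)$, its entry at $y$ is $2^{p-2}-\Delta$ and its other entries are $2^{p-2}$. Its determinant is $-2^{p-2}\Delta+o(\Delta)<0$.

Under the distribution proportional to $f$ on the face, the $p$ indicators $1[x_j=y_j]$ thus have pairwise negative covariances. This distribution is a mixture of at most $k$ products. The covariances are therefore inner products of the centred conditional means given the component, which lie in a Euclidean space of dimension at most $k-1$. Such a space contains at most $k$ vectors with pairwise negative inner products (Rankin 1955). This proves the claim.

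*Step 3: the sum of the $e_z$.* Let $y\in A_U$ be nearest to $(2,\dots,2)$ in Hamming distance. The face spanned by these two points meets $A_U$ only in $y$. So $y$ has at most $k$ coordinates equal to 1, and some $z\in U$ has $e_z\le k$. Applying this to the $u-i+1$ largest $e_z$ shows that the $i$th smallest is at most $i-1$. Hence
$$\sum_ze_z\le u(u-1)/2. \tag{11}$$

*Step 4: the sum of the $d_z$.* We use the halving argument known from teaching sets (see Doliwa et al. 2014). Start with the whole cube. While the current face contains two or more points of $A_U$, take a coordinate on which they do not all agree and fix it to its rarer value. After at most $\log_2|A_U|$ steps, one point remains. Step 2 gives $|A_U|\ge2^{N'-k}$.

The points avoiding all holes of $f_z$ form a face with $2^{N'-d_z}$ points, and these faces, for $z\in U$, cover $A_U$. Order the functions so that $d_1\le\dots\le d_u$, and put $d_i^\circ=\min(i,u-1)$. Taking $U=\{i,\dots,u\}$ gives
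$$\sum_{z\ge i}2^{-d_z}\ge2^{1-i}=\sum_{z\ge i}2^{-d_z^\circ}\qquad(1\le i\le u).$$
The inequality $\log v\le v-1$, followed by summation by parts against the nondecreasing sequence $2^{d_z}$, yields
$$(\log2)\sum_z(d_z-d_z^\circ)\le\sum_z2^{d_z}\big(2^{-d_z^\circ}-2^{-d_z}\big)\le0 .$$
Thus $\sum_zd_z\le u(u-1)/2+u-1$. With (11), this bounds (10) by $\zeta(u-1)$. □

We now transfer the bound to the network. For $y>0$, put
$$u(y)=\#\{z:a_z>y\},\qquad v(y)=\#\{(z,j,l):a_zb_{(j,l|z)}\le y<a_z\}.$$
The next proof groups the observation nodes into blocks, as in the identifiability theory of Allman et al. (2009).

**Lemma 4** *Assume (A4). There is a constant $B>Y$ with the following property. If $y>0$, $\|p_\omega-p_0\|\le y\le1/B$, and no $a_z$ lies in $(y,By)$, then $u(y)\ge m$ and $v(y)\le\zeta(u(y)-m)$.*

*Proof* Suppose not. Take counterexamples with $B\to\infty$, and write $\epsilon=y$. Along a subsequence, the set $U=\{z:a_z>\epsilon\}$ and the set of triples counted by $v(\epsilon)$ are fixed, and each $c_z$ converges. We have $a_z/\epsilon\to\infty$ for $z\in U$, and
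$$\sum_{z\in U}a_zc_z=\sum_\alpha w_\alpha c_\alpha^*+O(\epsilon). \tag{12}$$
If $m=1$, Lemma 3 applied to $f_z=a_zc_z/p_0$ gives a contradiction. Let $m\ge2$.

For a fixed function $\psi(x)$, let $\bar\psi(z)$ be its mean under $c_z$. Call $\psi$ *null* if its mean under every $c^*_\alpha$ is zero. Give functions on $U$ the inner product $(f,f')=\sum_{z\in U}a_zf(z)f'(z)$. If $\psi$ is null, and $\psi$ and $\psi'$ depend on disjoint sets of nodes, then (12) gives $(\bar\psi,\bar\psi')=O(\epsilon)$.

Choose $L$ disjoint blocks of $2\kappa$ nodes, and a basis of the null functions on each block. Pass to a subsequence on which $(\bar\psi,\bar\psi)/\epsilon$ is bounded or tends to infinity, for each basis element. Suppose that every block had an element $\psi_i$ of the second kind. After normalization, the $L+1$ vectors $1,\bar\psi_1,\dots,\bar\psi_L$ would have a Gram matrix tending to the identity. This is impossible, since $|U|\le L$. So some block $I$ satisfies
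$$a_z\bar\psi(z)^2=O(\epsilon)\quad\text{for all }z\in U\text{ and all null }\psi\text{ on }I. \tag{13}$$

In particular $\bar\psi(z)\to0$. The limit of the marginal $c_{z,I}$ is therefore a linear combination $\sum_\alpha\lambda_\alpha c^*_{\alpha,I}$. Split $I$ into halves $I'$ and $I''$. As a matrix indexed by $(x_{I'},x_{I''})$, this combination has rank equal to the number of nonzero $\lambda_\alpha$, by (A4). It is also a product distribution, so it equals $c^*_{\alpha(z),I}$ for one index $\alpha(z)$. This limit is positive, whereas a counted triple has $b_{(j,l|z)}\to0$. Hence no counted triple has $j\in I$.

Fix $\alpha$. Choose $\psi'$ on $I'$ and $\psi''$ on $I''$, each with mean 1 under $c_\alpha^*$ and mean 0 under the other true components. The functions $\psi'(1-\psi'')$ and $\psi''(1-\psi')$ are null. If $\alpha(z)\ne\alpha$, then $\bar\psi'(z)$ and $\bar\psi''(z)$ tend to zero. So (13) gives $a_z\bar\psi'(z)^2=O(\epsilon)$ and $a_z\bar\psi''(z)^2=O(\epsilon)$, and therefore $a_z\bar\psi'(z)\bar\psi''(z)=O(\epsilon)$.

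Multiplying (12) by $\psi'\psi''$ and summing over $x_I$ now yields
$$\sum_{z\in U:\,\alpha(z)=\alpha}a_z\bar\psi'(z)\bar\psi''(z)\,c_{z,I^c}=w_\alpha c^*_{\alpha,I^c}+O(\epsilon),$$
where $\bar\psi'(z)\bar\psi''(z)\to1$ in each term. The number $u_\alpha$ of terms is thus positive, and $|U|\ge m$. Divide by $w_\alpha c^*_{\alpha,I^c}$ and apply Lemma 3. Every counted triple with $\alpha(z)=\alpha$ is a hole, so there are at most $\zeta(u_\alpha-1)$ of them. Since $\zeta$ is superadditive, $v(\epsilon)\le\zeta(|U|-m)$. This is a contradiction. □

### 6.5 The lower bound for $\xi_0<1/2$

Put
$$\eta=\frac{1+\log(1+\sqrt n\,\|p_\omega-p_0\|)}{\log n}.$$
We show that, for every $\omega$,
$$\Pi(\omega)\ge(\nu_*-C\eta)\log n. \tag{14}$$
With (6), this gives the lower bound in (iii), because $v^2/8-C\log(1+v)$ is bounded below for $v\ge0$.

Since $|\Pi|\le C\log n$, we may assume that $\eta$ is smaller than a suitable constant. Then $n$ is large and $\|p_\omega-p_0\|\le n^{-1/2+\eta}\le\delta$, so (9) applies.

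For $w\in[0,1]$, we have $\ell(w)=\log n\int_0^11[w>n^{-\tau}]\,d\tau+O(1)$. Hence
$$\frac W{\log n}=\int_0^1v(n^{-\tau})\,d\tau+O(\eta). \tag{15}$$
For $0<\tau<1$, the condition $a_z>n^{-\tau}$ is equivalent to $t_z<\tau$.

Call $\tau\in(0,1)$ *regular* if $n^{-\tau}\le1/B$ and no $a_z$ lies in $(n^{-\tau},Bn^{-\tau})$. The other values of $\tau$ have measure at most $(L+1)\log B/\log n=O(\eta)$. We can thus choose a regular $\tau_0\le1/2-\eta$ with $\tau_0=1/2-O(\eta)$. Call a cell *heavy* if $t_z<\tau_0$, and *light* otherwise. Set $E_z=D$ for heavy cells and $E_z=M$ for light ones.

For every regular $\tau$,
$$v(n^{-\tau})\le\sum_{z:\,t_z<\tau}E_z-Dm. \tag{16}$$
For $\tau\le\tau_0$, this follows from Lemma 4. For $\tau>\tau_0$, the heavy cells contribute at most $v(n^{-\tau_0})$, which is bounded by the case $\tau=\tau_0$. A light cell with $t_z<\tau$ has $a_z\ge Bn^{-\tau}$. At each node, its largest conditional probability is at least $1/Y$ and so is not counted. Such a cell contributes at most $M$, which proves (16).

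Integrating (16) and using (7) and (15), we obtain
$$\frac{\Pi(\omega)}{\log n}\ge\sum_k\frac{T_k-1}2+\beta\sum_{k,i}t_{k,i}+\sum_z\Big(\frac M2-\theta E_z\Big)(1-t_z)_++\theta Dm-O(\eta). \tag{17}$$

Define $t'_{k,i}=0$ for large states and $t'_{k,i}=\min\{1,t_{k,i}+C_1\eta\}$ for the others. Every exponent changes by $O(\eta)$. A light cell must contain a state that is not large. Hence $t'_z\ge1/2$ for all light cells, if the constant $C_1$ is large enough. Since $D\le M$, every cell then satisfies
$$(M/2-\theta E_z)(1-t_z')_+\ge g_D(t'_z).$$
So the right side of (17) is at least $\Phi_D(\mathbf t')-O(\eta)$. Now (8) and (9) give (14).

It remains to compare the coefficients. Taking expectations in the upper and lower bounds gives $\nu_*\le\nu^*$. From (3), $\Lambda_0-\Lambda_D\le\theta D(L-m)=\theta\zeta(L-m)$.

Finally, suppose that $M\xi_0\ge|\beta|\sum_kT_k$. Since $g_D(\tau)\ge M\xi_0(1-\tau)_+$, the terms $A=\{k\}$ in (3) show that $\Lambda_D(s,t)\ge\Lambda_D(s,\mathbf 1)$. If $\prod_ks_k>m$, then
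$$\Lambda_D(s,\mathbf 1)-\Lambda_D(s^*,\mathbf 1)\ge g_D(0)-|\beta|\sum_kT_k\ge0 .$$
So $\nu_*$ is attained at a pair $(s,\mathbf 1)$ with $\prod_ks_k\le m$. At such a pair $\Lambda_D\ge\Lambda_0$, whence $\nu_*=\nu^*$. This completes the proof of Theorem 1. □

### 6.6 Proofs of Lemma 1 and the corollaries

*Proof of Lemma 1* For $0\le\sigma<1$, replace every $b_{(j,l|z)}$ by $\sigma b_{(j,l|z)}+(1-\sigma)/Y_j$. This makes all conditional probabilities positive. Its effect on $p_\omega$ is to pass each observation through a fixed noise channel, so the effect is the same for all realizations of a distribution.

Thus, if $s\in\mathcal R$ for $(a^*,b^*)$, then $s\in\mathcal R^+$ once $b^*$ is moved any positive distance towards the uniform tables. For fixed $a^*$ and $s$, each ray from the uniform tables therefore contains at most one $b^*$ with $s\in\mathcal R\setminus\mathcal R^+$. The exceptional set is Borel, and it is null by polar coordinates and Fubini's theorem.

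For (A4), the Gram determinant of the marginals on $\kappa$ nodes is a polynomial in $b^*$. It is nonzero when the marginals are distinct point masses, which is possible because $2^\kappa\ge m$. So it is nonzero almost everywhere. □

*Proof of Corollary 1* If $\beta\le M/2$, the terms $A=\{k\}$ in (3) show that $t=\mathbf 1$ is optimal. For $K=1$, $\Lambda_0$ is affine in $t$. For $K=2$, it is affine on each of the two triangles cut out by $t_1+t_2=1$. In both cases the minimum lies in $\{0,1\}^K$, and setting $t_k=0$ has the same effect as setting $s_k=T_k$. □

*Proof of Corollary 2* Both $\mathcal R$ and $\mathcal R^+$ consist of the vectors with at least $H$ entries equal to 2, so (A3) holds. By symmetry, and because $s_k=2$ has the same effect as $t_k=0$, we may take $s=s^*$. Index the redundant nodes by $1,\dots,G$. Then
$$\Lambda_E=\frac K2+\beta\sum_{k=1}^Gt_k+2^H\sum_{A\subset\{1,\dots,G\}}g_E(t_A)+\theta E2^H. \tag{18}$$

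In case (a), this function is convex and symmetric, so we may take all $t_k$ equal to one value $\tau$. Its slope in $\tau$ is $G(\beta-\beta_q)$ on $(1/(q+1),1/q)$ for $q<G$, and $G(\beta-\beta_G)$ on $(0,1/G)$. The minimum is therefore at $\tau=1/q$ or at $\tau=0$, in the respective ranges of $\beta$.

In case (b), raising a coordinate $t_k<1/2$ to $1/2$ increases $\Lambda_D$ by at most
$$\beta(\tfrac12-t_k)-2^H\big\{(M/2-\theta D)(1-t_k)-M\xi_0/2\big\}.$$
This expression is affine in $t_k$ and nonpositive at $t_k=0$ and $t_k=1/2$. So the minimum is attained on $[1/2,1]^G$. There,
$$\Lambda_D=\Lambda_0=\frac K2+2^{H-1}M+\sum_k\{\beta t_k+2^HM\xi_0(1-t_k)\}.$$
Hence $\nu_*=\nu^*$, with the stated value. □

*Proof of Corollary 3* By (A4), the joint table of two disjoint sets of $\kappa$ nodes has rank $S_1$. Hence $\mathcal R=\mathcal R^+=\{S_1,\dots,T_1\}$. With $h(\tau)=1/2+\beta\tau+g_D(\tau)$, we have
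$$\Lambda_D(s,t)=d(S_1)/2+(s-S_1)h(0)+(T_1-s)h(t).$$
The minimum of $h$ is one of $h(1)$, $h(1/2)$ and $h(0)$, which gives the formula. In the first two cases $\nu_*$ is a value of $\Lambda_0$, and Theorem 1(i) provides the matching upper bound.

For the third case, put $R=T_1-S_1$. Split one true component by conditioning on the $R+1$ events
$$\{x_1\ne1\},\quad\{x_1=1,\,x_2\ne1\},\quad\dots,\quad\{x_1=\dots=x_{R-1}=1,\,x_R\ne1\},\quad\{x_1=\dots=x_R=1\}.$$
The pieces are product distributions with positive weights, and $p_\omega=p_0$. The number of zero conditional probabilities is
$$\sum_{i=1}^R\{(i-1)(Y-1)+1\}+R(Y-1)=\zeta(R)=DR .$$
By (7), $\Pi(\omega)=\{d(S_1)/2+Rh(0)\}\log n+O(1)$, and (5) completes the proof. □

This construction also shows that Lemma 3 is sharp.

## 7 Examples

The table compares the coefficient $\nu$ of WSW with the exact coefficient, with one example for each effect named in Sect. 1. All true parameters are positive. In the first row, we assume that $p_0$ is not a mixture of three product distributions. In the last row, the observation nodes are binary.

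| Effect | Model sizes | True sizes | $M$ | $(\phi_0,\xi_0)$ | $\nu$ | Exact |
|---|---|---|---|---|---|---|
| Re-encoding with $s=(4,1)$ | $(4,2)$ | $(2,2)$ | $M$ | $(1,1)$ | $2M+3$ | $2M+5/2$ |
| Fractional exponents | $(2,2,2)$ | $(1,1,1)$ | 4 | $(4.5,1)$ | 13.5 | 12.5 |
| Deterministic states | $(3)$ | $(1)$ | 10 | $(5.5,0.1)$ | 16 | 12 |

The ratio $\nu/\nu^*$ is unbounded. In Corollary 2(a), take $H=0$, fix $M$ and $q\ge2$, set $\beta=\beta_q$, and let $K\to\infty$. Then $\beta$ has order $K^{q-1}$, and $\nu^*\sim K\beta/q$. On the other hand, (4) gives
$$\nu=\frac K2+\min_{0\le i\le K}\{\beta(K-i)+2^{i-1}M\}\sim K\beta,$$
because the minimizing $i$ is $O(\log K)$. Thus $\nu/\nu^*\to q$.

## 8 Discussion

### 8.1 Other bipartite networks

Suppose that observation node $j$ has only a subset $\mathrm{pa}(j)$ of the hidden nodes as parents. Sections 6.1–6.3 apply for $\xi_0\ge1/2$, with one table for each configuration of the parents. Theorem 1(ii) then holds with $\mathcal R$ and $\mathcal R^+$ defined for that graph, and with the sum over $A$ in (3) replaced by
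$$\sum_j\frac{Y_j-1}2\sum_{A\subset\mathrm{pa}(j)}(1-t_A)_+\prod_{k\in A}(T_k-s_k)\prod_{k\in\mathrm{pa}(j)\setminus A}s_k .$$

### 8.2 Comparison to Bayes

WSW observed that, for $\phi_0=1$, their coefficient equals the upper bound of Yamazaki and Watanabe (2003) for the Bayesian coefficient $\lambda$. Agreement of two upper bounds does not determine the error of the approximation. Theorem 1(ii) does: the mean of $\overline F-F$ is $(\nu^*-\lambda+o(1))\log n$.

For example, take uniform priors, one binary hidden node, and $N\ge3$ binary observations that are independent under a positive $p_0$. Then $\nu^*=N/2+1$, while $\lambda=(N+1)/2$ (Rusakov and Geiger 2005). The error therefore grows like $\frac12\log n$.

### 8.3 Effect of hyperparameters

In identifiable mixtures, redundant components empty out below one threshold of $\phi_0$ and fill up above it. Components with about $\sqrt n$ samples compete only at the threshold (Wang and Yang 2024; Pham et al. 2026). In networks, fractional exponents persist on whole intervals, and they describe the variational posterior itself.

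Consider Corollary 2(a) with $2\le q<G$ and $\beta=\beta_{q-1}+\sigma(\beta_q-\beta_{q-1})$, where $0<\sigma<1$. In (18), bound $(1-t_A)_+$ below by $1-t_A$ if $|A|<q$, and by zero if $|A|>q$. If $|A|=q$, bound it below by $\sigma(1-t_A)+\min(\sigma,1-\sigma)|1-t_A|$. The linear terms cancel, and for some $c>0$ we obtain
$$\Lambda_0-\nu^*\ge c\sum_{|A|=q}|1-t_A| .$$

Take an optimal $Q$, and let $\omega$ minimize $J(Q,\cdot)$, so that $na_{(k,i)}$ is the expected count of state $i$ of node $k$. Apply the proofs of Lemma 2 and Theorem 1(ii) to this pair. With probability tending to one, some $H$ nodes have two large states. The exponents $t_k$ of the rarer states of the other $G$ nodes satisfy $\Lambda_0-\nu^*=O_p(1/\log n)$.

Since $q<G$, the linear equations $t_A=1$ for $|A|=q$ have the unique solution $t_k=1/q$. Each of these $G$ nodes therefore assigns $n^{1-1/q}e^{O_p(1)}$ samples to its rarer state.

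### 8.4 Limits of the results and future work

For $\xi_0>1/2$, a condition such as (A3) cannot be avoided. Take $L=1$ and a single binary observation that is constant under $p_0$. Then $\overline F=\xi_0\log n+O(1)$, although $\nu=\nu^*=1/2$.

For $\xi_0<1/2$, our lower bound requires (A4), and so requires many observation nodes. Outside the cases of equality in Theorem 1(iii) and Corollaries 2 and 3, we determine the coefficient only to within $\theta\zeta(L-m)$. The main open case is that of several hidden nodes and large $\phi_0$. The splitting used for Corollary 3 does not settle it, because the weights it produces need not factorize over the hidden nodes.

## 9 Conclusion

For $\xi_0\ge1/2$ and almost every true parameter, we determined the variational free energy of bipartite Bayesian networks up to a remainder bounded in mean. This supplies the lower bound that WSW asked for, and shows that their upper bound is not tight in general. For sparser priors, a sharp count of zeros gives bounds that are exact in the stated cases and otherwise differ by an amount independent of the number of observation nodes.
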